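# A short proof and a correction of the oracle property for semiparametric ensemble estimators

Claude

*Autonomous unpublished manuscript*

## Summary

Shin, Liu, Cole and Fine estimate a regression parameter by combining estimators from the factors of a semiparametric likelihood, selecting variables by the adaptive lasso, and refitting. We give a short, self-contained derivation of the limit theory in their setting: fixed dimension, uncorrelated components, efficient asymptotically linear component estimators and consistent weights. Selection consistency follows from one comparison of objective values and one partial derivative, and holds over a wider range of tuning parameters than they allow. The combined and refitted estimators are asymptotically normal, with precision given by the sum of the component information matrices. The further assertion that this sum is the efficient information of the full model is false in general. We compute the difference, and thereby prove the efficiency and oracle theorems in exactly those cases where their conclusions are true. These include models in which each component has its own freely varying nuisance parameter. A Gaussian regression model and a Cox model with prospective doubly-censored data show that information can be lost when the nuisance parameter is shared.

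*Some key words:* Adaptive lasso; Efficient information; Factorizable likelihood; Oracle property; Shared nuisance parameter.

## 1. Introduction

Inverse-variance weighting is the usual way to merge several estimators of one parameter. Cox (2001) applied it to the factors of a parametric likelihood. For independent studies, Lin & Zeng (2010) and Slud et al. (2018) showed that it loses no asymptotic efficiency when each study has its own nuisance parameter. Shin et al. (2020) considered semiparametric likelihoods whose factors may share a nuisance parameter, and added variable selection and refitting. Their main result comes in three parts. Theorem 1 asserts that the combined estimator is efficient, Theorem 2 that the refitted estimator is root-$n$ consistent and selection consistent, and Theorem 3 that it attains the efficiency bound of the true submodel.

We prove their Theorem 2 in full, with the tuning requirement $n^{1/2}\lambda_n\to0$ weakened to $\lambda_n\to0$. **Their Theorems 1 and 3 cannot be proved as stated, because they are false:** Example 1 below satisfies all the hypotheses and violates both conclusions. Under the same hypotheses we obtain the correct limit distributions, and a necessary and sufficient condition for each to equal the asserted one. If the full nuisance tangent space is the sum of the component tangent spaces, our argument gives all three theorems as stated.

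The simplification is in the selection step. The usual proofs first analyse the estimation error of the penalized estimator. Zou (2006) finds its limit distribution through convergence of convex random criteria. Wang & Leng (2007), whose framework Shin et al. adopt, establish its root-$n$ rate by a local argument in the style of Fan & Li (2001). Closest to our work is that of Amann & Schneider (2018) on linear regression. They already have selection consistency over the tuning range used here, proved through a separate pointwise rate with two regimes. They also have the counterpart of our inequality (A2), obtained from a case analysis of the optimality conditions.

We get (A2) in one line, by evaluating the criterion at the initial estimator. This is the familiar basic inequality of lasso theory (Bühlmann & van de Geer, 2011) with a different comparison point. We then observe that this crude bound alone suffices for selection. Because the final estimator is refitted, no sharp rate, limit distribution or subgradient calculus is needed for the penalized estimator. Normality follows by the standard Slutsky argument, for which we claim no novelty.

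The effect of a shared nuisance parameter is known for independent samples. Martin & Zyskind (1966) characterized when simple weighting is optimal in linear models, Kagan & Rao (2003) showed that parametric efficient information is superadditive, and Lin & Zeng (2010) examined common nuisance parameters in meta-analysis. Our Proposition 1 expresses the same phenomenon for uncorrelated likelihood factors.

Section 2 states the results, Section 3 treats the motivating survival model, and the Appendix contains the proofs. Our references to Shin et al. concern the main text of their manuscript; its supplement was not available to us.

## 2. Ensemble Framework

### 2.1. *General Methodology*

Let $z_1,\ldots,z_n$ be independent observations from $P=P_{\theta_0,\Lambda_0}$, where $\theta\in\mathbb R^p$ is the regression parameter and $\Lambda$ is a nuisance parameter. The log likelihood of one observation is $l=\sum_{k=1}^K l^k$. Both $p$ and $K$ are fixed, as is $\theta_0$. Write $S=\{j:\theta_{0j}\ne0\}$. An index set used as a subscript denotes a subvector or a principal submatrix.

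All scores are evaluated at the true parameter and have mean zero and finite variance. Let $\dot l^k$ be the score of $l^k$ for $\theta$, so that $\dot l=\sum_k\dot l^k$ is the full score. A path through $\Lambda_0$ produces a score $u_k$ in component $k$ and the score $\sum_ku_k$ in the full model. As the path varies, the $u_k$ have closed linear span $\dot{\mathcal P}^k$ in $L_2(P)$, and their sums have closed linear span $\dot{\mathcal P}$. Let $\Pi_k$ and $\Pi$ be the orthogonal projections onto these tangent spaces, applied to vectors coordinatewise. The efficient scores and information matrices are

$$
\tilde l^k=\dot l^k-\Pi_k\dot l^k,\qquad \tilde I^k=\operatorname{var}(\tilde l^k),\qquad
\tilde l=\dot l-\Pi\dot l,\qquad \tilde I=\operatorname{var}(\tilde l).
$$

These are the definitions of Shin et al. As there, the information matrices are positive definite. Put $J=\sum_k\tilde I^k$.

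Given component estimators $\hat\theta_F^k$ and symmetric weight matrices $\hat I_F^k$, the ensemble estimator is

$$
\hat\theta_F=\hat I_F^{-1}\sum_k\hat I_F^k\hat\theta_F^k,\qquad \hat I_F=\sum_k\hat I_F^k .
$$

For a tuning parameter $\lambda_n>0$, let $\hat\theta_E$ minimize over $\mathbb R^p$ the criterion

$$
Q(\theta)=(\theta-\hat\theta_F)^{\mathrm T}\hat I_F(\theta-\hat\theta_F)+\lambda_n\sum_{j=1}^p|\theta_j|/|\hat\theta_{Fj}| .
$$

If $\hat\theta_{Fj}=0$, we fix $\theta_j=0$ and omit its penalty term. The selected model is $\mathcal A=\{j:\hat\theta_{Ej}\neq0\}$. Refitting component $k$ with the coefficients outside $\mathcal A$ held at zero gives $\hat\theta^k_{\mathcal A}$. The final estimator $\hat\theta$ is defined by

$$
\hat\theta_{\mathcal A}=\Big(\sum_k\hat I^k_{F,\mathcal A}\Big)^{-1}\sum_k\hat I^k_{F,\mathcal A}\hat\theta^k_{\mathcal A},\qquad \hat\theta_{\mathcal A^c}=0 .
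$$

Under Assumption 2 below, $\hat I_F$ is positive definite with probability tending to one. The estimators may be defined arbitrarily off that event.

### 2.2. *Uncorrelatedness Conditions*

Shin et al. impose the following for all $k\ne k'$.

*Condition* 1. $E\{\dot l^k(\dot l^{k'})^{\mathrm T}\}=0$.

*Condition* 2. $\dot{\mathcal P}^k\perp\dot{\mathcal P}^{k'}$.

*Condition* 3. $\dot l^k\perp\dot{\mathcal P}^{k'}$.

Define

$$
e=\sum_k\tilde l^k,\qquad g=\sum_k\Pi_k\dot l^k,\qquad d=g-\Pi g .
$$

Thus $g$ is the part of the score discarded by the separate analyses, and $d$ is the part of $g$ that a joint analysis would keep.

**Proposition 1.** *Under Conditions 1–3,*

$$
\operatorname{var}(e)=J,\qquad \tilde l=e+d,\qquad \tilde I=J+\operatorname{var}(d). \tag{1}
$$

Proposition 1 of Shin et al. asserts (1) with $d=0$. That is correct precisely when every coordinate of $g$ lies in $\dot{\mathcal P}$. A sufficient condition is

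$$
\dot{\mathcal P}=\dot{\mathcal P}^1\oplus\cdots\oplus\dot{\mathcal P}^K. \tag{2}
$$

It holds when $\Lambda=(\Lambda_1,\ldots,\Lambda_K)$ has freely varying parts and $l^k$ involves only $\Lambda_k$, since a path can then move one component at a time. With a shared nuisance parameter, a single path moves the components together, and the left side of (2) can be a proper subspace of the right.

### 2.3. *Theoretical Properties*

We use only the following parts of Assumptions 1–3 of Shin et al. Let $\check\theta^k_S$ be the oracle estimator obtained by refitting component $k$ on the fixed set $S$.

*Assumption* 1. For each $k$, $\;n^{1/2}(\hat\theta_F^k-\theta_0)=(\tilde I^k)^{-1}n^{-1/2}\sum_i\tilde l^k(z_i)+o_p(1)$.

*Assumption* 2. For each $k$, $\;\hat I_F^k\to\tilde I^k$ in probability.

*Assumption* 3. For each $k$, $\;n^{1/2}(\check\theta_S^k-\theta_{0S})=(\tilde I_S^k)^{-1}n^{-1/2}\sum_i\tilde l_S^k(z_i)+o_p(1)$.

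**Theorem 1** (Asymptotic normality and efficiency). *Under Conditions 1–3 and Assumptions 1–2, $n^{1/2}(\hat\theta_F-\theta_0)$ converges in distribution to $N(0,J^{-1})$. This limit equals $N(0,\tilde I^{-1})$ if and only if $d=0$ almost surely.*

**Theorem 2** (Selection consistency). *Under Conditions 1–3 and Assumptions 1–3, let $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then $\operatorname{pr}(\mathcal A=S)\to1$, $\operatorname{pr}(\hat\theta_{S^c}=0)\to1$ and $n^{1/2}(\hat\theta-\theta_0)=O_p(1)$.*

**Theorem 3** (Oracle property). *Under the hypotheses of Theorem 2, $n^{1/2}(\hat\theta_S-\theta_{0S})$ converges in distribution to $N\{0,(J_S)^{-1}\}$. This limit equals $N\{0,(\tilde I_S)^{-1}\}$ if and only if $d_S=0$ almost surely.*

Under these hypotheses the procedure performs asymptotically as well as an ensemble that knows $S$. It also attains the efficiency bounds when (2) holds. The next example shows that its relative efficiency can otherwise be arbitrarily small.

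*Example* 1. Take $p=K=2$, $\theta_0=(1,0)^{\mathrm T}$ and a known constant $\gamma\neq0$. We observe $(U,W_1,Y_1,W_2,Y_2)$, where

$$
W_k=\theta+\xi_k,\qquad Y_k=(-1)^k\gamma\theta_1+\Lambda(U)+\epsilon_k\qquad(k=1,2).
$$

Here $\Lambda$ is an unknown bounded measurable function, $U$ is uniform on $(0,1)$, $\xi_k\sim N(0,I_2)$ and $\epsilon_k\sim N(0,1)$, with $U,\xi_1,\xi_2,\epsilon_1,\epsilon_2$ independent. Let $l^k$ be the log density of $(W_k,Y_k)$ given $U$. With $v=(1,0)^{\mathrm T}$ and $a$ ranging over the square-integrable functions on $(0,1)$,

$$
\dot l^k=\xi_k+(-1)^k\gamma\epsilon_kv,\qquad
\dot{\mathcal P}^k=\{a(U)\epsilon_k\},\qquad
\dot{\mathcal P}=\{a(U)(\epsilon_1+\epsilon_2)\}.
$$

Conditions 1–3 follow from independence. Also $\tilde l^k=\xi_k$ and $\tilde I^k=I_2$.

Let $\hat\theta_F^k$ be the sample mean $\bar W_k$, let $\hat I_F^k=I_2$, and refit by keeping the selected coordinates of $\bar W_k$. Assumptions 1–3 hold with no remainder. The errors of the component and component oracle estimators have distributions free of the parameters, so these estimators are also regular and efficient in their components, as Shin et al. require.

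However, $g=\gamma(\epsilon_2-\epsilon_1)v$ is orthogonal to $\dot{\mathcal P}$. Hence $d=g$, and

$$
J=\operatorname{diag}(2,2),\qquad \tilde I=\operatorname{diag}(2+2\gamma^2,2).
$$

Both ensemble estimators of $\theta_1$ have asymptotic variance $1/2$, whereas Theorems 1 and 3 of Shin et al. assert $1/(2+2\gamma^2)$. The missing information is in $Y_2-Y_1$, from which $\Lambda$ cancels. Indeed,

$$
\frac{v^{\mathrm T}(\bar W_1+\bar W_2)+\gamma(\bar Y_2-\bar Y_1)}{2+2\gamma^2}
$$

is unbiased for $\theta_1$, with variance exactly $1/\{n(2+2\gamma^2)\}$.

## 3. Prospective Doubly-Censored Data

### 3.1. *Likelihood Factorization*

In the application that motivates Shin et al., a subject with covariate $x$ and failure time $T$ enrols at time $C$ and is followed until time $R$. Put $\delta=I(T\le C)$, $\nu=I(T\le R)$ and $Y=\min(T,R)$. Under the Cox model with coefficient $\beta$, baseline hazard $h$ and cumulative baseline hazard $H$, the log likelihood is the sum of

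$$
\begin{aligned}
l^1&=\delta\log\big[1-\exp\{-\exp(x^{\mathrm T}\beta)H(C)\}\big]-(1-\delta)\exp(x^{\mathrm T}\beta)H(C),\\
l^2&=(1-\delta)\big[\nu\{x^{\mathrm T}\beta+\log h(Y)\}-\exp(x^{\mathrm T}\beta)\{H(Y)-H(C)\}\big].
\end{aligned}
$$

The first component describes current status at enrolment, and the second describes the left-truncated, right-censored follow-up. We use the usual tangent spaces, generated by the paths $h_\eta=(1+\eta a)h_0$ with $a$ bounded and measurable.

### 3.2. *Theoretical Properties*

The two components share $H$, and this can make $d$ nonzero.

**Proposition 2.** *Let $x_1,x_2$ be independent Bernoulli$(1/2)$ covariates, $\beta_0=(\log2,0)^{\mathrm T}$, $h_0=1$ and $R=4$. Let $C$ be uniform on $(2,3)$ and independent of $(T,x)$. Then Conditions 1–3 hold, but $\tilde I_{11}>J_{11}$.*

In this design, therefore, component estimators satisfying Assumptions 1–3 yield ensemble estimators that miss the bounds appearing in Corollaries 1 and 3 of Shin et al. Proposition 2 itself concerns only information matrices. We have not checked the design against the additional regularity conditions in their supplement.

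## 4. Discussion

The correction affects the optimality of the ensemble method but leaves its standard errors valid. Under the stated assumptions, $\hat I_F$ and its submatrix converge to $J$ and $J_S$, which are the true asymptotic precisions. Whether a joint analysis has more information is decided by $\operatorname{var}(d)$.

As in Shin et al., all limits are taken at a fixed parameter of fixed dimension. We make no claim of uniformity over coefficients that shrink with $n$; Amann & Schneider (2018) study that regime in linear regression.

## Appendix

### A.1. *Proofs for Section 2*

*Proof of Proposition* 1. Let $V_k$ be the span of $\dot{\mathcal P}^k$ and the coordinates of $\dot l^k$. Conditions 1–3 say that the $V_k$ are mutually orthogonal. The coordinates of $\tilde l^k$ lie in $V_k$ and are orthogonal to $\dot{\mathcal P}^k$. Hence $\operatorname{var}(e)=J$, and $e$ is orthogonal to every $\dot{\mathcal P}^k$. It is then orthogonal to $g$ and to $\dot{\mathcal P}$, and so to $d$. Subtracting from $\dot l=e+g$ its projection $\Pi\dot l=\Pi g$ gives $\tilde l=e+d$. Taking variances completes (1). ∎

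*Proof of Theorem* 1. By Assumptions 1–2,

$$
n^{1/2}(\hat\theta_F-\theta_0)=\hat I_F^{-1}\sum_k\hat I_F^k\,n^{1/2}(\hat\theta_F^k-\theta_0)
=J^{-1}n^{-1/2}\sum_ie(z_i)+o_p(1). \tag{A1}
$$

Since $\operatorname{var}(e)=J$, the central limit theorem gives the limit $N(0,J^{-1})$. By (1), $J=\tilde I$ if and only if $d=0$. ∎

*Proof of Theorems* 2 *and* 3. Put $\Delta=\hat\theta_E-\hat\theta_F$. At $\theta=\hat\theta_F$ the quadratic term of $Q$ vanishes and each ratio in the penalty equals one, so

$$
\Delta^{\mathrm T}\hat I_F\Delta\le Q(\hat\theta_E)\le Q(\hat\theta_F)\le p\lambda_n. \tag{A2}
$$

As $\hat I_F$ converges to the positive definite matrix $J$, we have $\Delta=O_p(\lambda_n^{1/2})=o_p(1)$. Thus $\hat\theta_E$ is consistent, and $\operatorname{pr}(S\subset\mathcal A)\to1$.

Now fix $j\notin S$. On the event $\{j\in\mathcal A\}$, the derivative $\partial Q/\partial\theta_j$ exists at $\hat\theta_E$ and vanishes, which gives

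$$
1=2\lambda_n^{-1}\,|\hat\theta_{Fj}|\,|(\hat I_F\Delta)_j| .
$$

By Theorem 1, $\hat\theta_{Fj}=O_p(n^{-1/2})$, so the right side is $O_p\{(n\lambda_n)^{-1/2}\}=o_p(1)$. The event therefore has probability tending to zero. Since $p$ is fixed, $\operatorname{pr}(\mathcal A=S)\to1$.

On $\{\mathcal A=S\}$ we have $\hat\theta_{S^c}=0$ and $\hat\theta_S=(\hat I_{F,S})^{-1}\sum_k\hat I^k_{F,S}\check\theta^k_S$. The calculation (A1), with Assumption 3 in place of Assumption 1, gives

$$
n^{1/2}(\hat\theta_S-\theta_{0S})=(J_S)^{-1}n^{-1/2}\sum_ie_S(z_i)+o_p(1).
$$

Since $\operatorname{var}(e_S)=J_S$, the limit is $N\{0,(J_S)^{-1}\}$, and in particular $n^{1/2}(\hat\theta-\theta_0)=O_p(1)$. By (1), $J_S=\tilde I_S$ if and only if $d_S=0$. ∎

### A.2. *Proof for Section 3*

*Proof of Proposition* 2. Put $r=2^{x_1}$ and, for $0\le t\le4$,

$$
D=r\Big\{\frac{\delta}{1-\exp(-rC)}-1\Big\},\qquad
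M(t)=I(C<T\le t)-\int_0^t rI(C<u\le T)\,\mathrm du .
$$

The two component scores for $\beta$ are $xCD$ and $\int x\,\mathrm dM$. The nuisance scores in direction $a$ are $A(C)D$ and $\int a\,\mathrm dM$, where $A(c)=\int_0^ca(t)\,\mathrm dt$. The scores of $l^1$ are functions of $(C,\delta,x)$, and those of $l^2$ have conditional mean zero given $(C,\delta,x)$. This proves Conditions 1–3.

The Bernoulli variance formula and the isometry for counting process martingales give, for bounded $f$,

$$
\begin{aligned}
E\{f(C,x)^2D^2\}&=\int_2^3E\Big\{\frac{f(c,x)^2r^2}{\exp(rc)-1}\Big\}\,\mathrm dc,\\
E\Big[\Big\{\int f(t,x)\,\mathrm dM(t)\Big\}^2\Big]&=\int_2^4\operatorname{pr}(C<t)\,E\{f(t,x)^2r\exp(-rt)\}\,\mathrm dt .
\end{aligned} \tag{A3}
$$

Each component projection thus replaces $x_1$ by a weighted mean, as in the standard calculations of Huang (1996) and Andersen et al. (1993). The weights are $r^2/\{\exp(rc)-1\}$ and $r\exp(-rt)$, respectively. Averaging over $r\in\{1,2\}$ shows that the first coordinate of $g$ is

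$$
g_1=\phi(C)D+\int m\,\mathrm dM,\qquad \phi(c)=\frac{4c}{\exp(c)+5},\qquad m(t)=\frac{2}{\exp(t)+2}.
$$

Both terms do belong to their component tangent spaces: $m$ is bounded, and $\phi=A$ on $[2,3]$ if we take $a=\phi(2)/2$ on $[0,2]$ and $a=\phi'$ thereafter. The function $m$ is positive. The function $\phi$ is strictly decreasing on $[2,3]$, because $\phi'(c)$ has the sign of $5-(c-1)\exp(c)$.

Suppose that $g_1\in\dot{\mathcal P}$. Then there are bounded functions $a_q$, with integrals $A_q$, such that $A_q(C)D+\int a_q\,\mathrm dM\to g_1$ in $L_2(P)$. By orthogonality, the two terms converge separately. By (A3), $A_q\to\phi$ in $L_2(2,3)$, and $a_q\to m$ in $L_2$ on each compact subinterval of $(2,3)$. Pass to a subsequence along which $A_q\to\phi$ almost everywhere, and choose two convergence points $c<c'$ in $(2,3)$. Then

$$
0>\phi(c')-\phi(c)=\lim_q\int_c^{c'}a_q(t)\,\mathrm dt=\int_c^{c'}m(t)\,\mathrm dt>0,
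$$

a contradiction. Hence $\operatorname{var}(d_1)>0$, and (1) gives $\tilde I_{11}>J_{11}$. ∎
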